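# Disentangling Heterogeneous Treatment Effects under Interference without Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment can work better in one subgroup because its members respond differently or because they have more treated friends. Existing tests separate these explanations by conditioning on exposure, which requires observing the network. I show that network data are unnecessary when links are undirected. Under restrictions on the dependence between unobservables, a cross-section of covariates, treatments and outcomes nonparametrically identifies the treatment effect as a function of covariates and of the unobserved exposure. This holds for any function of the set of treated friends, including their number, with an arbitrary network distribution and possibly binary outcomes. Under rank and support conditions it also holds for the share of treated friends, and for degree-dependent responses with endogenous links. It fails for directed networks. For count exposure, I give a closed-form estimator based on pairs of outcomes and find the minimax testing rates. With $C$ clusters and $N$ units, they are $N^{-1/2}$ for heterogeneity by exposure and $C^{-1/2}$ for heterogeneity by covariates, however large the clusters are.

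*JEL Classification:* C12, C14, C31.

## 1 Introduction

Suppose a vaccine trial finds a larger effect among the old than among the young. Age may change the response to the vaccine. Alternatively, everyone may respond in the same way, while the old have fewer vaccinated contacts. The two explanations give different predictions for a population with different contact patterns.

Owusu (2024) formulates this question as two null hypotheses: the effect does not vary with exposure given covariates, and it does not vary with covariates given exposure. His tests need no data on links when exposure is a cluster-level quantity, such as the treated share of a village. If interference runs through friends, they need each unit's exposure, and hence the network. The revised version of that paper warns that substituting the cluster share can then produce spurious rejections.

The obstacle looks fundamental. A regression of a unit's outcome on other units' treatments reveals the probability of a link multiplied by the effect of a link. It cannot distinguish many weak links from a few strong ones.

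This paper shows that symmetry of links separates the two factors. Take two units that are friends with probability $q$, and let a treated friend raise the mean outcome by $\beta$. Treat both and measure outcomes relative to their means without exposure. Each outcome has mean $q\beta$. With independent errors their product has mean $q\beta^2$, because the same link carries both spillovers. This gives $q$ and $\beta$.

More generally, the units that can affect $j$ are exactly those that $j$ can affect. The distribution of $j$'s exposure can therefore be learned from the joint response of other units to $j$'s treatment.

The first contribution is a set of identification theorems for the standard neighborhood exposure mappings.

- Theorem 1 covers every function of the set of treated friends. It places no restriction on the distribution of the undirected network, and it allows binary outcomes and arbitrarily correlated additive shocks.
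- Theorem 2 covers responses that depend on both the number of treated friends and the degree. Latent types may drive both links and outcomes.
- Theorem 3 covers the share of treated friends.

In each case the observed distribution determines whether each null hypothesis is true. Proposition 1 shows that this conclusion fails for directed networks, for unrestricted dependence between responses, and for methods that use outcomes one at a time.

The second contribution measures the cost of not seeing the network. For count exposure and sufficiently rich outcomes, I construct an explicit estimator from a saturation experiment. Theorems 4 and 5 show that power against heterogeneity by exposure is governed by the number of units. Power against heterogeneity by covariates is governed by the number of clusters.

Section 2 presents the framework, the identification results and the test statistics. Section 3 gives the rates, and Section 4 concludes. Proofs are in the Appendix.

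### 1.1 Related Literature

Leung (2020) identifies nonparametric responses to the number of treated friends and the degree when the network is observed. The closest result with imperfect network data is that of Zhang (2020), who identifies the same model from two mismeasured networks using the method of Hu (2008). Hardy et al. (2019) use one mismeasured network and a parametric mixture. Breza et al. (2020) and Tseng (2026) use aggregated relational data. I use no measurement of links or degrees. In exchange, I need many clusters and restrictions on the dependence between unobservables.

With no link data, Lewbel, Qu and Tang (2023) identify the coefficients of a linear model from many groups, and de Paula, Rasul and Souza (2025) recover the network in a linear model from panel data. The preprint arXiv:2510.10508 identifies group-level effects under a latent community structure. Sävje, Aronow and Hudgens (2021), Cortez, Eichhorn and Yu (2022), and He and Tchetgen Tchetgen (2026) study effects that average over exposure. I am not aware of an earlier nonparametric identification result for the response to exposure itself in a cross-section without network data. The form of the exposure mapping remains an assumption here; see Gao et al. (2026) on the limits of testing it.

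Several tools come from elsewhere. Graham (2008) and Rose (2017) identify linear peer effects from outcome covariances. Polynomial interpolation in the saturation appears in Cortez, Eichhorn and Yu (2022). The use of linearly independent conditional laws follows Hu (2008) and Allman, Matias and Rhodes (2009). The transformations in Section 2.4 are bridge functions in the sense of Miao, Geng and Tchetgen Tchetgen (2018). The lower bound uses an orthogonal expansion related to that of Han and Niles-Weed (2024), together with the argument behind Glaeser's (1963) inequality.

## 2 Framework

### 2.1 Setup

There are $C$ independent clusters of $m\ge2$ units, so $N=Cm$. In each cluster the researcher observes covariates $X=(X_i)$, binary treatments $T=(T_i)$ and outcomes $Y=(Y_i)$. I identify an assignment with its set of treated units.

The adjacency matrix $A$ is unobserved. Unit $i$ has friends $\mathcal N_i=\{j:A_{ij}=1\}$, degree $D_i=|\mathcal N_i|$, and $n_i=|\mathcal N_i\cap T|$ treated friends.

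**Assumption 1 (Undirected network).** The matrix $A$ is binary and symmetric, has zero diagonal, and is unaffected by treatment.

**Assumption 2 (Unconfoundedness and overlap).** Given $X$, the assignment $T$ is independent of the network and the outcome unobservables jointly. Every assignment has positive probability.

Assumption 2 holds under Bernoulli randomization. The law of $A$ given $X$ is unknown and may have homophily, clustering and degree heterogeneity.

Let $Y_i(a,\pi)$ be the potential outcome at own treatment $a$ and exposure $\pi$, assumed integrable. When its law depends on $X$ only through $X_i$, the conditional average treatment effect (CATE) is
$$\tau(x;\pi)=E[Y_i(1,\pi)-Y_i(0,\pi)\mid X_i=x].$$
If the exposure includes the degree $d$, this expectation also conditions on $D_i=d$.

### 2.2 The Testing Problem

Over attainable pairs $(x,\pi)$, the null hypotheses are
$$H_0^\Pi:\ \tau(x;\pi)\text{ does not depend on }\pi,\qquad H_0^X:\ \tau(x;\pi)\text{ does not depend on }x.$$

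To see what is missing without the network, let exposure be $n_i$, let the network be independent of potential outcomes given $X$, and treat units independently with probability $p$. Put $\nu_r(x)=E[\binom{D_i}{r}\mid X_i=x]$, and let $\nabla^r$ be the $r$th forward difference in exposure. Newton's formula and $E[\binom{n_i}{r}\mid A]=\binom{D_i}{r}p^r$ show that the treated-minus-control mean difference in subgroup $x$ is
$$\bar\tau(x;p)=\sum_{r\ge0}\gamma_r(x)p^r,\qquad \gamma_r(x)=\nu_r(x)\,\nabla^r\tau(x;0).\tag{1}$$

Variation in $p$ reveals only the products $\gamma_r(x)$. Differences in degree across subgroups can thus create apparent heterogeneity under $H_0^X$, or conceal it when $H_0^X$ fails.

### 2.3 Identification

This subsection conditions on $X$, which may be continuous and of any dimension. All functions and laws may depend on $X$. An object is *identified* if it is the same in any two models that satisfy the stated conditions and generate the same law of $(T,Y)$.

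**Theorem 1 (Any function of the treated friends).** *Let Assumptions 1–2 hold, and let*
$$Y_i=Y_i(T_i,\mathcal N_i\cap T),\qquad Y_i(a,S)=B_i+r_i(a,S,\varepsilon_i).$$
*Suppose that $A$, the vector $B$, and $\varepsilon_1,\dots,\varepsilon_m$ are mutually independent, and that $B$ has finite moments of order $m$. Suppose also that*
$$\beta_i^a(j):=E[Y_i(a,\{j\})-Y_i(a,\emptyset)]\ne0,\qquad a=0,1,$$
*whenever $P(A_{ij}=1)>0$. Then the law of every $\mathcal N_j$ is identified. So is the law of $Y_j(a,S)$, for $a=0,1$ and every $S$ with $P(S\subseteq\mathcal N_j)>0$.*

The only condition on the shape of the response is that a first treated friend matters. Counts, weighted counts and counts by type of friend are all covered, and the researcher need not know which applies. The coordinates of $B$ may be arbitrarily dependent.

The next result lets the degree enter the response. It also allows nonadditive common shocks and endogenous links.

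**Theorem 2 (Degree dependence and latent types).** *Let Assumptions 1–2 hold, and let $Y_i=r_i(T_i,n_i,D_i,W_i,\varepsilon_i)$. The latent vector $W$ has finite support and may depend on $A$. The $\varepsilon_i$ are independent of each other and of $(A,W)$. Let $\mathcal S_i$ be the support of $(D_i,W_i)$, and suppose the following.*

*(i) For each $i$ and $a$, the laws of $r_i(a,n,d,w,\varepsilon_i)$, indexed by $(d,w)\in\mathcal S_i$ and $0\le n\le d$, are linearly independent.*

*(ii) For each $j$ and $s\ge0$, the zero function is the only $h$ on $\{(d,w)\in\mathcal S_j:d\ge s\}$ such that*
$$E\big[h(D_j,W_j)\,1\{S\text{ is a clique}\}\ \big|\ (|\mathcal N_i\cap S|,D_i,W_i)_{i\ne j}\big]=0$$
*almost surely for every $S\ni j$ with $|S|=s+1$.*

*Then the law of $D_j$ is identified. So is the law of $r_j(a,n,d,W_j,\varepsilon_j)$ given $D_j=d$, for $a=0,1$, every $d$ in the support of $D_j$, and every $n\le d$.*

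**Remark 1.** Condition (i) holds if $r_i=g_i(a,n,d,w)+\varepsilon_i$ and $g_i(a,\cdot)$ is one-to-one, because distinct translates of a probability law are linearly independent.

Condition (ii) holds if $W_i=W_0$ is a cluster-level state and, at each possible value of $(D_j,W_0)$, the friends of $j$ are mutually linked with positive probability. Indeed, the conditioning variables then determine $W_0$ and whether $S$ is a clique. If it is, they also determine $D_j$, since counting the links that leave $S$ in two ways gives
$$\sum_{i\in S}(D_i-s)=\sum_{l\notin S}|\mathcal N_l\cap S|.$$

The share model is covered by neither theorem. It depends on the degree, and it violates condition (i) because one treated friend out of two acts like two out of four.

**Theorem 3 (Share of treated friends).** *Let Assumptions 1–2 hold with $m\ge3$. Let $Y_i=r_i(T_i,n_i/D_i,\varepsilon_i)$, where $0/0=0$ and $A,\varepsilon_1,\dots,\varepsilon_m$ are mutually independent. Suppose that every undirected graph has positive probability. Suppose also that, for each $i$ and $a$, the laws $F_i(a,\pi)$ of $r_i(a,\pi,\varepsilon_i)$ at the distinct attainable shares $\pi$ are linearly independent. Then every $F_j(a,\pi)$ and the law of every $\mathcal N_j$ are identified.*

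Each theorem identifies the CATE and hence the truth or falsity of both null hypotheses. Three ingredients cannot simply be removed.

**Proposition 1.** *In each case below there are two models with count exposure, binary outcomes and networks independent of potential outcomes, of which one satisfies $H_0^X$ and the other does not.*

*(i) Both satisfy the conditions of Theorem 1, and they give each single $Y_i$ the same law given $(X,T)$.*

*(ii) Both satisfy those conditions except for symmetry of $A$, and they give the vector $Y$ the same law given $(X,T)$.*

*(iii) Both satisfy those conditions except for independence among the $\varepsilon_i$, and they give $Y$ the same law given $(X,T)$.*

### 2.4 Test Statistics

The proofs of Theorems 1–3 use assignments that are rare in large clusters, and joint laws of many outcomes. For count exposure both features can be avoided.

Let $X_i$ index $K$ subgroups, and let $m_x$ be the number of units of subgroup $x$ in a cluster. Write $E_xg=E[\sum_{j:X_j=x}g_j]/E m_x$, so that $\nu_r(x)=E_x\binom Dr$. Fix an integer $\bar d\ge1$, a constant $L$, and a bounded function $\varphi:[-1,1]\to\mathbb R^{\bar d+1}$.

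**Assumption 3 (Saturation experiment).**

(a) The clusters are identically distributed before treatment and are split equally among distinct saturations $p_0,\dots,p_{\bar d}\in(0,1)$. At saturation $p$, units are treated independently with probability $p$.

(b) Given $(X,A,T)$, outcomes are independent and lie in $[-1,1]$. The law of $Y_i$ depends only on $(X_i,T_i,n_i)$.

(c) Degrees are at most $\bar d$, $Em_x\ge m/L$, and $E_x1\{D=\bar d\}\ge1/L$. The number $M_{xd}$ of units in subgroup $x$ with degree $d$ has variance at most $Lm$.

(d) The matrix $\Phi_{xa}$ with columns $E[\varphi(Y_i)\mid X_i=x,T_i=a,n_i=n]$, $n=0,\dots,\bar d$, has smallest singular value at least $1/L$.

The variance bound in (c) is automatic for bounded $m$. It also holds when degrees are locally dependent. Part (d) requires an outcome with at least $\bar d+1$ values.

Let $H_{xa}$ be the matrix whose $k$th column is the mean of $\varphi(Y)$ in subgroup $x$, treatment arm $a$ and saturation $p_k$. Let $V=(p_k^r)_{r,k=0}^{\bar d}$. Define
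$$(f_{0i},\dots,f_{\bar di})'=VH_{X_iT_i}^{-1}\varphi(Y_i),\qquad w_i=\frac{T_i-p}{p(1-p)},$$
and the observable pair moments
$$Q_r(x,y)=\frac{1}{Em_x}E\sum_{j:X_j=x}\ \sum_{i\ne j:X_i=y}p^{-r}w_jf_{rj}\,(f_{1i}-p),$$
$$R(x)=\frac1{Em_x}E\sum_{j:X_j=x}\ \sum_{i\ne j}w_jf_{1j}\,w_if_{1i}.$$

**Proposition 2.** *Under Assumptions 1–3, every $H_{xa}$ is invertible, $R(x)\ge1/\bar d$, and*
$$\nu_1(x)=\frac{\sum_yQ_0(x,y)}{R(x)},\qquad \nu_{r+1}(x)=\frac{\nu_r(x)}{r+1}\Big(\sum_y\nu_1(y)Q_r(x,y)-r\Big),\quad 1\le r<\bar d.\tag{2}$$
*With $\nu_0=1$,*
$$\tau(x;n)=\sum_{r=0}^n\binom nr\frac{\gamma_r(x)}{\nu_r(x)}.\tag{3}$$

Thus the average degree is the ratio of a one-way spillover moment to a two-way spillover moment. The remaining binomial moments of the degree follow recursively.

The estimator has three steps.

1. Interpolate the sample treated-minus-control differences at the $\bar d+1$ saturations to obtain $\hat\gamma_r(x)$.
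2. Compute the sample analogs of $H$, $f$, $Q$ and $R$.
3. Substitute them into (2)–(3) and truncate to $[-2,2]$ to obtain $\hat\tau$.

Undefined quantities are set to zero. The test statistics are
$$\hat S_\Pi=\sqrt N\max_{x,\ r\ge1}|\hat\gamma_r(x)|,\qquad \hat S_X=\sqrt C\max_{x,x',n}|\hat\tau(x;n)-\hat\tau(x';n)|.$$

## 3 Asymptotic Results

Let $\mathcal P_m$ be the class of models satisfying Assumptions 1–3 with cluster size $m$. Measure departures from the null hypotheses by
$$\rho_\Pi=\max_{x,n,n'}|\tau(x;n)-\tau(x;n')|,\qquad \rho_X=\max_{x,x',n}|\tau(x;n)-\tau(x';n)|.$$

### 3.1 Size and Power of the Tests

**Theorem 4.** *For each $\alpha\in(0,1)$ there is a constant $\kappa$, depending only on $\alpha,\bar d,K,L,\varphi$ and the saturations, with the following property. For all $m$, all $C$ and every model in $\mathcal P_m$, with probability at least $1-\alpha$,*
$$\max_{x,r}|\hat\gamma_r(x)-\gamma_r(x)|\le\frac{\kappa}{\sqrt N},\qquad \max_{x,n}|\hat\tau(x;n)-\tau(x;n)|\le\frac\kappa{\sqrt C}.\tag{4}$$
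*Reject $H_0^\Pi$ if $\hat S_\Pi>\kappa$, and reject $H_0^X$ if $\hat S_X>2\kappa$. The family-wise error rate is then at most $\alpha$. The first test has power at least $1-\alpha$ if $\rho_\Pi>2^{\bar d+2}L\kappa/\sqrt N$. The second has power at least $1-\alpha$ if $\rho_X>4\kappa/\sqrt C$.*

**Remark 2.** The constant $\kappa$ is a worst-case bound. For fixed $m$, $\hat\tau$ before truncation is a smooth function of averages of bounded cluster statistics. The delta method then gives asymptotic normality and justifies resampling clusters within each saturation.

### 3.2 Optimality

**Theorem 5.** *Let $K\ge2$, and suppose that $\varphi$ takes $\bar d+1$ linearly independent values. There are constants $L_0$ and $\kappa'>0$, depending only on $\bar d$, $K$ and $\varphi$, such that the following holds for all $L\ge L_0$, $m\ge K(\bar d+1)$, $C$ and $\epsilon\in(0,1)$, and for any saturations.*

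*(i) Every level-$\alpha$ test of $H_0^X$ over $\mathcal P_m$ has power at most $\alpha+\epsilon$ at some model in $\mathcal P_m$ with $\rho_X\ge\kappa'\epsilon/\sqrt C$.*

*(ii) Every level-$\alpha$ test of $H_0^\Pi$ over $\mathcal P_m$ has power at most $\alpha+\epsilon$ at some model in $\mathcal P_m$ with $\rho_\Pi\ge\kappa'\epsilon/\sqrt N$.*

Both tests are therefore minimax rate-optimal. With the network observed, comparisons of cell means would test $H_0^X$ at rate $N^{-1/2}$. Not observing it enlarges the detectable heterogeneity by a factor of order $\sqrt m$. In particular, no uniformly consistent test of $H_0^X$ exists with a fixed number of clusters, even if their sizes diverge.

## 4 Conclusion

When links are reciprocal, the joint behavior of outcomes can replace a network survey in separating heterogeneous responses from heterogeneous exposure. For this purpose an experiment should use many clusters, since enlarging them does not improve the rate for $H_0^X$.

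The rate results cover count exposure, discrete subgroups, bounded degrees and conditionally independent outcomes. Theorems 2 and 3 are identification results only, and their rank conditions exclude binary outcomes except in trivial cases. The optimal dependence on cluster size remains open in those models, and also for binary outcomes under Theorem 1.

## References

Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Breza, E., A. G. Chandrasekhar, T. H. McCormick and M. Pan (2020). Using aggregated relational data to feasibly identify network structure without network data. *American Economic Review* 110.

Cortez, M., M. Eichhorn and C. L. Yu (2022). Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*.

de Paula, Á., I. Rasul and P. C. L. Souza (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies*.

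Gao, C., C. Harshaw, F. Sävje and Y. Wang (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv preprint.

Hardy, M., R. M. Heath, W. Lee and T. H. McCormick (2019). Estimating spillovers using imprecisely measured networks. arXiv preprint.

He, Y. and E. J. Tchetgen Tchetgen (2026). A general exposure-mapping-agnostic framework for causal inference under interference. arXiv:2607.04644.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144.

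*Identification and estimation of heterogeneous interference effects under unknown network* (2025). arXiv:2510.10508.

Leung, M. P. (2020). Treatment and spillover effects under network interference. *Review of Economics and Statistics* 102.

Lewbel, A., X. Qu and X. Tang (2023). Social networks with unobserved links. *Journal of Political Economy* 131.

Miao, W., Z. Geng and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Owusu, J. (2024). A nonparametric test of heterogeneous treatment effects under interference. arXiv:2410.00733. Revised as *Testing treatment effect heterogeneity under interference*.

Rose, C. D. (2017). Identification of peer effects through social networks using variance restrictions. *Econometrics Journal* 20.

Sävje, F., P. M. Aronow and M. G. Hudgens (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

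Tseng, Y. (2026). Spillover inference from partial aggregated relational data. arXiv:2611.35560.

Zhang, L. (2020). Spillovers of program benefits with mismeasured networks. arXiv:2009.09614.

## Appendix: Proof of Main Results

Write $E_t$ for expectation given $T=t$. By Assumption 2, the law of $Y$ given $T=t$ is observed for every $t$, and the law of the unobservables does not depend on $t$.

### A.1 Proof of Theorem 1

Normalize $EB=0$ and put $\mu_i(a,S)=EY_i(a,S)$. The number $\mu_i(a,\emptyset)$ is the mean of $Y_i$ when $t_i=a$ and no other unit is treated, so it is identified.

*Step 1: removing the shocks.* Define
$$M_t(J)=E\prod_{i\in J}\big[\mu_i(t_i,\mathcal N_i\cap t)-\mu_i(t_i,\emptyset)\big],\qquad M_t(\emptyset)=1.$$
Conditioning on $(A,B)$ and using independence gives
$$E_t\prod_{i\in I}\big[Y_i-\mu_i(t_i,\emptyset)\big]=\sum_{J\subseteq I}M_t(J)\,E\prod_{i\in I\setminus J}B_i.$$
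At $t=\emptyset$ only $J=\emptyset$ contributes, which identifies every $E\prod_{i\in I}B_i$. Induction on $|I|$ then identifies every $M_t(I)$.

*Step 2: link probabilities.* Let $q_{ij}=P(A_{ij}=1)$. Since $M_{\{j\}}(\{i\})=q_{ij}\beta_i^0(j)$, we know whether $q_{ij}=0$. If it is positive, take $t=\{i,j\}$. Because $A_{ij}=A_{ji}$,
$$M_t(\{i\})=q_{ij}\beta_i^1(j),\qquad M_t(\{j\})=q_{ij}\beta_j^1(i),\qquad M_t(\{i,j\})=q_{ij}\beta_i^1(j)\beta_j^1(i).$$
Hence $q_{ij}=M_t(\{i\})M_t(\{j\})/M_t(\{i,j\})$, and $\beta_i^0(j)$ is identified as well.

*Step 3: neighborhoods.* Let $j\notin S$. If $q_{ij}=0$ for some $i\in S$, then $P(S\subseteq\mathcal N_j)=0$. Otherwise symmetry gives
$$M_{\{j\}}(S)=P(S\subseteq\mathcal N_j)\prod_{i\in S}\beta_i^0(j).$$
This identifies every $P(S\subseteq\mathcal N_j)$, and inclusion–exclusion gives the law of $\mathcal N_j$.

*Step 4: responses.* Let $F(R)$ be the law of $Y_j(a,R)$. Let $O(R)=E\,F(\mathcal N_j\cap R)$ be the observed law of $Y_j$ when $t_j=a$ and $R$ is the set of other treated units. Then
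$$\sum_{R\subseteq S}(-1)^{|S\setminus R|}O(R)=P(S\subseteq\mathcal N_j)\sum_{R\subseteq S}(-1)^{|S\setminus R|}F(R),$$
because, for a fixed network, terms cancel in pairs if $S$ contains a non-friend of $j$. If $P(S\subseteq\mathcal N_j)>0$, the same is true for every subset of $S$. Induction on $|S|$ identifies $F(S)$. ∎

### A.2 A Lemma on Outcome Laws

In Theorems 2 and 3, fix an assignment $t$. Given the network and any latent types, the outcomes are independent. The conditional law $\Lambda_i$ of $Y_i$ belongs to a finite linearly independent family $\mathcal F_i$, which depends on $t$ only through $t_i$.

Fix $j$. For each $i\ne j$, let $\mathcal K_i$ be the span of a subfamily of $\mathcal F_i$. Define the *probe* at $t$ *excluding* $(\mathcal K_i)$ as the span of the signed measures
$$E_t\Big[1\{Y_j\in\cdot\}\prod_{i\ne j}g_i(Y_i)\Big].$$
Here each $g_i$ ranges over bounded measurable functions that integrate to zero against every element of $\mathcal K_i$. Unless specified, $\mathcal K_i=\{0\}$. If the spaces $\mathcal K_i$ are identified, so is the probe.

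**Lemma 1.** *The probe is spanned by the measures*
$$E_t\big[\Lambda_j\,1\{\Lambda_i=G_i\text{ for all }i\ne j\}\big],\qquad G_i\in\mathcal F_i\setminus\mathcal K_i.\tag{5}$$

*Proof.* Each measure in the definition equals $E_t[\Lambda_j\prod_{i\ne j}\int g_i\,d\Lambda_i]$, which is a linear combination of those in (5).

Conversely, the map $g\mapsto(\int g\,dG)_{G\in\mathcal F_i}$ is onto. Otherwise a nontrivial combination of the laws would vanish on every measurable set. We can therefore choose $g_i$ with integral one against $G_i$ and zero against the other members of $\mathcal F_i$. This yields (5). ∎

I call the measures in (5) *generators*. In the next two proofs, a unit in treatment arm $a$ has *state* $(s,o)$ if it has $s$ friends in its own arm and $o$ in the other arm.

### A.3 Proof of Theorem 2

Let $G_{j,a}(s,o,w)$ be the outcome law of unit $j$ in arm $a$ with state $(s,o)$ and type $w$. Let $\mathcal V_{j,a}(s)$ be the span of these laws over $(s+o,w)\in\mathcal S_j$. By (i), the sum of the spaces $\mathcal V_{j,a}(s)$ over $s$ is direct.

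I first identify these spaces for all units, by induction on $s\ge0$. Choose $S\ni j$ with $|S|=s+1$, and put exactly the units of $S$ in arm $a$. For $i\in S\setminus\{j\}$, exclude $\sum_{s'<s}\mathcal V_{i,a}(s')$.

The laws of all these units escape exclusion exactly when each has $s$ friends in $S$, that is, when $S$ is a clique. By symmetry, $j$ then has $s$ friends in its own arm. By (i), the other units' laws are in one-to-one correspondence with $\xi_S=(|\mathcal N_i\cap S|,D_i,W_i)_{i\ne j}$. The generators are thus
$$E\big[G_{j,a}(s,D_j-s,W_j)\,1\{S\text{ is a clique}\}\,1\{\xi_S=\xi\}\big].$$
They lie in $\mathcal V_{j,a}(s)$. By (ii), no nonzero linear functional on that space annihilates them for all $S$ and $\xi$. Hence the sum of the probes over $S$ equals $\mathcal V_{j,a}(s)$, which completes the induction.

Now take any $t$ with $t_j=a$, and decompose the observed law of $Y_j$ along the direct sum. Its component in $\mathcal V_{j,a}(s)$ is
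$$P(Y_j\in\cdot\,,\ j\text{ has }s\text{ friends in arm }a\mid T=t).$$
This measure is therefore identified. Sum it over all such $t$ having exactly $s+k$ other units in arm $a$. The result is
$$\sum_{d=s}^{m-1}\binom ds\binom{m-1-d}{k}\,E\big[G_{j,a}(s,d-s,W_j)\,1\{D_j=d\}\big].$$
For $k=m-1-s,\dots,0$, these sums form a triangular system with positive diagonal. Each measure $E[G_{j,a}(s,d-s,W_j)1\{D_j=d\}]$ is thus identified.

Its mass is $P(D_j=d)$. Normalizing it gives the required law, with $n=s$ if $a=1$ and $n=d-s$ if $a=0$. ∎

### A.4 Proof of Theorem 3

Each step is carried out for all units and both arms, and unit subscripts are suppressed. Let $G_a(s,o)$ be the law in arm $a$ and state $(s,o)\ne(0,0)$. It depends only on the ratio $s:o$. For $s\ge1$ and $s+o\le m-1$, define
$$\mathcal V_a(s,o)=\operatorname{span}\{G_a(s,o'):0\le o'\le o\},\qquad \mathcal V_a(s)=\mathcal V_a(s,m-1-s),$$
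$$\mathcal K_a(s)=\operatorname{span}\{F(a,0),F(a,1)\}+\sum_{1\le s'<s}\mathcal V_a(s').$$

I use the following facts about a unit in arm $a$.

- If its law is outside $\mathcal K_a(s)$, it has at least $s$ friends in its own arm.
- If $s,o\ge1$ are coprime, then $G_a(s,o)\notin\mathcal K_a(s)$.
- If its law is $F(a,a)$, it has no friend in the other arm. If its law is $F(a,1-a)$, it has no friend in its own arm.

Below, $S$ always contains $j$ and has $s+1$ elements. The generator *of a graph* is (5) evaluated at the laws that the other units have in that graph. Since every graph has positive probability, this generator puts positive weight on the law of $j$ in that graph.

*Step 1: shares zero and one.* The law $F(a,0)$ is observed when no other unit is treated.

Treat only $i$ and $j$, and exclude the span of $F_i(1,0)$. The probe lies in $\operatorname{span}\{F_j(1,1/d):1\le d\le m-1\}$, so it does not contain $F_j(1,0)$. It does contain $F_j(1,1)$, by the generator of the graph whose only link is $ij$.

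When everyone is treated, $Y_j$ has law
$$P(D_j=0)F_j(1,0)+P(D_j>0)F_j(1,1).$$
Reducing modulo the probe identifies $P(D_j=0)$. Treating all units other than $j$ then identifies $F_j(a,1)$ for both values of $a$. In particular, $G_a(s,0)=F(a,a)$ is identified.

*Step 2: the spaces $\mathcal V_a(s)$.* Use induction on $s$. The case $s=m-1$ follows from Step 1, so let $s\le m-2$. Put $S$ in arm $a$ and its complement $R$ in the other arm. Exclude $\mathcal K_a(s)$ on $S\setminus\{j\}$. This forces $S$ to be a clique, so the probe lies in $\mathcal V_a(s)$.

For $1\le o\le|R|$, consider the following graph. Both $S$ and $R$ are cliques, $j$ is linked to $o$ units of $R$, and every other member of $S$ is linked to exactly one of those $o$ units. The members of $S\setminus\{j\}$ have state $(s,1)$ and escape exclusion. The remaining $|R|-o$ units of $R$ have law $F(1-a,1-a)$, which rules out a link to $j$.

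The generator of this graph therefore lies in $\mathcal V_a(s,o)$ and puts positive weight on $G_a(s,o)$. These generators and $G_a(s,0)$ span $\mathcal V_a(s)$, which is thus identified.

*Step 3: the spaces $\mathcal V_a(s,o)$.* Use induction on $o\ge1$. Partition the cluster into $S$, a set $R$ of $o$ units, and a possibly empty remainder $Z$. Put $S\cup Z$ in arm $a$ and $R$ in the other arm.

On $Z$, exclude $\sum_{s'\ge1}\mathcal V_a(s')$. Only $F(a,1-a)$ survives, so members of $Z$ have no friends in arm $a$. On $S\setminus\{j\}$, exclude $\mathcal K_a(s)$. Then $S$ is a clique and $j$ has exactly $s$ friends in arm $a$. The probe thus lies in $\mathcal V_a(s,o)$.

Take the graph in which $S$ is a clique, $j$ is linked to all of $R$, each other unit of $S\cup Z$ is linked to one unit of $R$, and there are no further links. Its laws escape exclusion, and its generator puts positive weight on $G_a(s,o)$. Hence $\mathcal V_a(s,o)$ is the sum of $\mathcal V_a(s,o-1)$ and the probe.

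*Step 4: degrees at most $m-2$.* Let $s,o\ge1$ be coprime, with $s+o\le m-2$. Put $S$ in arm $a$ and its complement $R$ in the other arm. Choose $R_0\subsetneq R$ with $|R_0|=o$.

Exclude $\mathcal K_a(s)$ on $S\setminus\{j\}$. On $R_0$, exclude the span of $F(1-a,0)$, $F(1-a,1)$, and all $\mathcal V_{1-a}(s',o')$ with $o'\le s$. A surviving unit of $R_0$ is linked to all $s+1$ members of $S$. The probe therefore lies in $\operatorname{span}\{G_a(s,o'):o'\ge o\}$.

Take the graph consisting of a clique on $S$, all links between $S$ and $R_0$, and a star on $R$ whose center is outside $R_0$. Members of $S$ have state $(s,o)$ and members of $R_0$ have state $(1,s+1)$, so they escape exclusion. The laws on $R\setminus R_0$ rule out links to $j$. The generator of this graph is thus a positive multiple of $G_a(s,o)$.

It follows that the probe meets $\mathcal V_a(s,o)$ exactly in the line through $G_a(s,o)$. That line contains only one probability measure, so $G_a(s,o)$ is identified. Reducing fractions gives the law in every state of degree at most $m-2$.

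*Step 5: neighborhoods and degree $m-1$.* Treat $j$ and a set $R$ of other units. Decompose the law of $Y_j$ along
$$\operatorname{span}\{F(1,0)\}\oplus\sum_{s\ge1}\mathcal V_1(s).$$
The coefficient of $F(1,0)$ is $P(\mathcal N_j\cap R=\emptyset)$. As $R$ varies, these probabilities identify the law of $\mathcal N_j$.

Finally, let $s+o=m-1$, and put $j$ and exactly $s$ other units in arm $a$. The law of $Y_j$ is a mixture with known weights. All its components from degrees at most $m-2$ are known. The remaining component is $G_a(s,o)$, with weight $P(D_j=m-1)>0$, so it too is identified. ∎

### A.5 Proof of Proposition 1

Let $m=4$, with two units in each of two subgroups. The pair in subgroup $x$ is linked with probability $q_x$, independently across subgroups, and there are no other links. Outcomes are conditionally independent Bernoulli variables with means
$$\frac12+\frac{(1+T_i)\,n_i}{8q_{X_i}}.$$
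Then $\tau(x;0)=0$ and $\tau(x;1)=1/(8q_x)$. Thus $H_0^X$ holds at $(q_1,q_2)=(1/2,1/2)$ and fails at $(1,1/2)$.

(i) If $i'$ is the other unit in the subgroup of $i$, then $E_tY_i=1/2+(1+t_i)t_{i'}/8$ in both models.

(ii) Draw $A_{ii'}$ and $A_{i'i}$ independently, each with probability $q_{X_i}$. Outcomes are now independent given $T$, with the means in (i). Their joint laws therefore agree.

(iii) Keep the null model. For the alternative, always link the pair in subgroup 1 and toss one fair coin for that pair. On heads, both units respond as in the null model. On tails, both have mean $1/2$. The coin plays the role of the link, so the observed law is unchanged. However, $\tau(1;1)=1/8$ and $\tau(2;1)=1/4$. ∎

### A.6 Proof of Proposition 2

Let $\mathsf B=(\binom nr)_{r,n=0}^{\bar d}$, an invertible triangular matrix. It maps the vector of probabilities of $n_i=0,\dots,\bar d$, in subgroup $x$ at saturation $p$, to $(\nu_r(x)p^r)_r$. These probabilities do not depend on $T_i$. Hence
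$$H_{xa}=\Phi_{xa}\,\mathsf B^{-1}\operatorname{diag}(\nu_r(x))\,V.$$
Since $1/L\le\nu_r(x)\le2^{\bar d}$, the inverse of $H_{xa}$ exists and is uniformly bounded. Moreover $VH_{xa}^{-1}\Phi_{xa}=\operatorname{diag}(\nu_r(x))^{-1}\mathsf B$, which says that
$$E[f_{ri}\mid X,A,T]=\binom{n_i}r\Big/\nu_r(X_i).\tag{6}$$

Multiplying a function of $T$ by $w_j$ and averaging over $T_j$ gives its value at $T_j=1$ minus its value at $T_j=0$. The count $n_j$ does not depend on $T_j$, while $n_i$ changes by $A_{ij}$. For $i\ne j$, conditional independence and (6) give
$$E[w_jf_{rj}\mid X,A]=0,\qquad E[w_jf_{rj}f_{1i}\mid X,A]=\frac{A_{ij}\binom{D_j}rp^r}{\nu_r(X_j)\nu_1(X_i)},\tag{7}$$
$$E[w_jf_{1j}w_if_{1i}\mid X,A]=\frac{A_{ij}A_{ji}}{\nu_1(X_j)\nu_1(X_i)}.$$

By symmetry, $A_{ij}A_{ji}=A_{ij}$ and $\sum_iA_{ij}=D_j$. Summing over pairs gives $R(x)=\sum_yQ_0(x,y)/\nu_1(x)$. The bound $\nu_1(X_i)\le\bar d$ gives $R(x)\ge1/\bar d$. Also,
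$$\sum_y\nu_1(y)Q_r(x,y)=\frac{E_x\big[D\binom Dr\big]}{\nu_r(x)}=r+(r+1)\frac{\nu_{r+1}(x)}{\nu_r(x)}.$$
This proves (2). Equation (3) follows from (1) and Newton's formula. ∎

### A.7 Proof of Theorem 4

All constants and stochastic orders are uniform in $m$ and over $\mathcal P_m$.

*Cluster sums.* Let $g_j$ be a bounded function of $(X_j,T_j,Y_j)$. Given $(X,A)$, it is a function of an independent outcome error and of the treatments in $\mathcal N_j\cup\{j\}$. These variables have a dependency graph of degree at most $\bar d^2$. Their conditionally centered sum therefore has conditional second moment $O(m)$. Its conditional fourth moment is $O(m^2)$, since a product of four centered terms has mean zero unless every index is equal or adjacent to another.

The conditional mean of $\sum_jg_j$ is a linear combination of the $M_{xd}$ with bounded coefficients. By Assumption 3(c), $\operatorname{Var}(\sum_jg_j)=O(m)$.

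Each cell defined by subgroup, arm and saturation has expected size of order $N$. Chebyshev's inequality thus gives errors $O_p(N^{-1/2})$ for all cell means, and hence for $\hat\gamma$ and $\hat H$. Let $\theta$ collect the matrices $VH_{xa}^{-1}$. Since these inverses are bounded,
$$\delta:=\|\hat\theta-\theta\|=O_p(N^{-1/2}).$$

*Pair moments with $\theta$ known.* After division by $m$, a cluster contributes to the numerator of $\hat Q$ or $\hat R$ a term
$$\Psi(\theta)=\frac1m\sum_{i\ne j}u_jv_i=\frac1m\Big(U_1U_2-\sum_ju_jv_j\Big),\qquad U_1=\sum_ju_j,\quad U_2=\sum_iv_i.$$
For $Q_r(x,y)$, take $u_j=1\{X_j=x\}p^{-r}w_jf_{rj}$ and $v_i=1\{X_i=y\}(f_{1i}-p)$. For $R(x)$, take $u_j=1\{X_j=x\}w_jf_{1j}$ and $v_i=w_if_{1i}$.

By (7), $U_1$ has mean zero given $(X,A)$. The conditional mean $b$ of $U_2$ is zero for $R$. For $Q$, it is
$$b=p\sum_{i:X_i=y}\big(D_i/\nu_1(y)-1\big),$$
which has mean zero and variance $O(m)$. The conditional moment bounds and the Cauchy–Schwarz inequality give
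$$E[U_1^2U_2^2]\le2E[U_1^2(U_2-b)^2]+2E[U_1^2b^2]=O(m^2).$$
Thus $E\Psi(\theta)^2=O(1)$. The average of $\Psi(\theta)$ over clusters is within $O_p(C^{-1/2})$ of its mean.

*Estimating $\theta$.* Each $u_j$ and $v_i$ is affine in $\theta$ with bounded coefficients. Hence
$$|\Psi(\hat\theta)-\Psi(\theta)|\le c\big\{\delta(1+|U_1|+|U_2|)+m\delta^2\big\}.$$
The average of the right side over clusters is $O_p(\sqrt{m/N}+m/N)=O_p(C^{-1/2})$.

The sample subgroup shares have errors $O_p(N^{-1/2})$ and means of at least $1/L$. So $\hat Q$ and $\hat R$ have errors $O_p(C^{-1/2})$. The quantities in (2)–(3) are bounded, and their denominators are bounded away from zero. Therefore $\hat\tau-\tau=O_p(C^{-1/2})$. Both $\hat\gamma$ and $\hat\tau$ are bounded, so enlarging $\kappa$ covers small $N$ and $C$. This proves (4).

*The tests.* On the event (4), neither true null is rejected, because $H_0^\Pi$ implies $\gamma_r=0$ for $r\ge1$. By (3),
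$$\rho_\Pi\le2^{\bar d+1}L\max_{x,\,r\ge1}|\gamma_r(x)|.$$
Both power statements follow from the triangle inequality. ∎

### A.8 Proof of Theorem 5

*Step 1: construction.* Put $g=\bar d+1$. Choose $y_0,\dots,y_{\bar d}$ whose images under $\varphi$ are linearly independent. Let $F_*$ be uniform on these values, with mean $\bar y$, and label them so that $y_1\ne\bar y$.

Fix subgroup sizes as equal as possible. In each subgroup, set aside fewer than $g$ units as isolated, and partition the rest uniformly at random into blocks of size $g$. Independently, each block of subgroup $x$ is a clique with probability $q_x$ and has no links otherwise. There are no links between blocks.

A unit with no treated friends has outcome law $F_*$. A unit in subgroup $x$ and arm $a$ with $n\ge1$ treated friends has law
$$F_*+\frac{\eta(1+a)}{q_x}(\delta_{y_n}-F_*),\tag{8}$$
where $\eta\le1/16$ is a positive constant chosen below. For $q_x\in[3/8,5/8]$, these models belong to $\mathcal P_m$ when $L$ is large enough. Indeed, $M_{x\bar d}$ is $g$ times a binomial variable, and the laws in (8) together with $F_*$ are linearly independent, uniformly in $q_x$.

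We have $\tau(x;0)=0$ and $\tau(x;n)=\eta(y_n-\bar y)/q_x$ for $n\ge1$. Set $q_x=1/2$ for $x\ne1$, and $q_1=q=1/2+h$. Then $H_0^X$ holds at $h=0$, while
$$\rho_X\ge2\eta|y_1-\bar y|\,h\qquad\text{for }0\le h\le1/8.\tag{9}$$

Only the $M=gJ$ partitioned units of subgroup 1 carry information about $q$. Fix a saturation $p$. The factor $q$ in the probability of a clique cancels the factor $1/q$ in (8). Hence the law $\lambda$ of one such unit's $(T_i,Y_i)$ does not depend on $q$.

*Step 2: a likelihood bound that does not depend on $M$.* Write $1+k_q$ for the density of one block with respect to $\lambda^{\otimes g}$. Its formula is rational in $q$, with a pole only at zero. It thus extends to the complex disc $|q-1/2|\le1/4$, and its one-unit marginals still equal $\lambda$ there.

As $\eta\to0$, $k_q\to0$ uniformly in the data, in $p$ and on this disc. Fix $\eta$ so that $|k_q|\le5^{-g}$.

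Call a function *degenerate on $I$* if it depends only on the coordinates in $I$ and integrates to zero in each of them. Functions degenerate on different sets are orthogonal. The Hoeffding decomposition writes
$$k_q=\sum_{|I|\ge2}k_{q,I},$$
where $k_{q,I}$ is degenerate on $I$ and has $L^2$ norm at most $5^{-g}$. Terms with $|I|\le1$ vanish because the one-unit marginals equal $\lambda$.

The density $\mathcal L_q$ of all $M$ units with respect to $\lambda^{\otimes M}$ is the product of the $J$ block densities, averaged over all permutations of the units. Expand the product. Each term is degenerate on some set, say of size $n$, and its norm is the product of the norms of its factors.

Averaging this term over permutations gives an average of $\binom Mn$ orthogonal functions, each of no larger norm. Its norm therefore shrinks by a factor of at least $\binom Mn^{1/2}$. Writing $[z^n]$ for the coefficient of $z^n$,
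$$\|\mathcal L_q\|_2\le\sum_{n=0}^M\binom Mn^{-1/2}[z^n]\Big(1+5^{-g}\sum_{r=2}^g\binom grz^r\Big)^J.$$

For $0<z\le4$, the expression in parentheses is at most $1+z^2/16$. For $n\ge1$, evaluation at $z=4\sqrt{n/M}$ bounds the $n$th coefficient by $e^{n/2}4^{-n}(M/n)^{n/2}$, since $J/M\le1/2$. Using $\binom Mn\ge(M/n)^n$, we obtain
$$\|\mathcal L_q\|_2\le\sum_{n\ge0}(\sqrt e/4)^n<2\qquad\text{for }|q-1/2|\le1/4.\tag{10}$$

*Step 3: Hellinger distance.* All integrals in this step are with respect to $\lambda^{\otimes M}$. Write $\mathcal L_{1/2+h}=\sum_k\ell_kh^k$. Cauchy's formula and (10) give $\int|\ell_k|\le2\cdot4^k$. Also $\ell_0>0$ and $\int\ell_0=1$. Put
$$\Gamma=64\ell_0+\sum_{k\ge2}8^{2-k}|\ell_k|,\qquad\text{so that }\int\Gamma\le128.$$
For real $|h|\le1/8$, we have $|\mathcal L_{1/2+h}-\ell_0-\ell_1h|\le\Gamma h^2$.

The density is nonnegative at both $1/2+u$ and $1/2-u$ for $0<u\le1/8$. Hence $|\ell_1|\le\ell_0/u+\Gamma u$ pointwise. Taking $u=\sqrt{\ell_0/\Gamma}\le1/8$ gives $\ell_1^2\le4\ell_0\Gamma$.

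Let $\zeta=\mathcal L_{1/2+h}-\ell_0$. If $|\zeta|\le2|\ell_1h|$, then $\zeta^2/\ell_0\le16\Gamma h^2$. Otherwise $|\zeta|\le2\Gamma h^2$. Since $(\sqrt{\ell_0+\zeta}-\sqrt{\ell_0})^2\le\min(\zeta^2/\ell_0,|\zeta|)$,
$$\int\big(\sqrt{\mathcal L_{1/2+h}}-\sqrt{\mathcal L_{1/2}}\big)^2\le2048\,h^2.$$

Squared Hellinger distance is subadditive over independent clusters. The total variation distance between the two experiments is therefore at most $\sqrt{2048\,C}\,|h|$. Taking $h=\epsilon/\sqrt{2048\,C}$ and using (9) proves (i).

*Step 4: part (ii).* Use the same network with every $q_x=1/2$, and give both arms the laws in (8) with $a=0$. Then $\tau\equiv0$.

For the alternative, add $h(\delta_{y_1}-F_*)$, with $0<h\le\eta$, to the law of treated units with one treated friend. This model also belongs to $\mathcal P_m$, and it has $\rho_\Pi=h|y_1-\bar y|$.

All outcome probabilities are at least $1/(2g)$. Even if $A$ is revealed, the squared Hellinger distance between the two experiments is at most $cNh^2$, where $c$ depends only on $g$. Taking $h$ to be a sufficiently small constant multiple of $\epsilon/\sqrt N$ proves (ii). ∎
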